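# A short proof of corrected bias and variance expansions for local polynomial regression on functional data with correlated errors

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a short proof of the bias and variance expansions of Benhenni, Hajj Hassan and Su for local polynomial regression with a functional fixed design and stationary errors. Both follow from one normal equation and one application of dominated convergence. The published statements are false as printed, so we prove them in corrected form. We make explicit two hypotheses on which the original argument relies: an expansion of the regression operator in powers of the distance, and stable invertibility of the moment matrix. We also repair two constants and write the remainders additively. Counterexamples show that none of these changes can be dropped. For smooth functions of the distance, an exact bias formula holds without the stability hypothesis, provided the design has enough distinct positive distances.

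*Keywords:* Correlated errors, Functional fixed-design data, Local polynomial estimation, Mixtures of uniform kernels, Short and long memory processes.

## 1. Introduction

When the explanatory variable of a regression is a curve, its distance to a target curve is a convenient scalar summary. One can fit a polynomial in this distance to nearby responses without choosing coordinates in the function space.

In finite dimension, the bias and variance of local polynomial estimators are classically derived from the normal equations and the limits of kernel-weighted moments. We refer to [7, 12], where the moment matrix is required to stay away from singularity. Polynomials in the distance alone are studied in [4, 5] under similar conditions.

In infinite dimension, Ferraty et al. [8] expressed the asymptotic constants of the Nadaraya–Watson estimator through ratios of small ball probabilities. Fixed designs with correlated errors were treated in [3]. Benhenni, Hajj Hassan and Su [2] passed to polynomials of any degree. Their main results, Theorems 1 and 2 of [2], are expansions of the bias and the variance, and we know of no proof other than theirs.

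Here, we shorten that proof by two observations. First, the endpoint value and the derivative of the kernel form a single positive measure, which represents the kernel as a mixture of uniform kernels. For a uniform kernel, the sums to be evaluated are by definition the frequencies that appear in the hypotheses. One dominated convergence argument therefore yields all three families of constants. In [2] these are handled in turn, the double sum is split into four parts, and the passage to the limit is taken for granted. Second, after rescaling, both theorems can be read off from one normal equation, without design, weight or scaling matrices. The tools are not new: the normal equation is standard, and the integral representation of the kernel is used in [2] and underlies the constants of [8].

The statements of [2] cannot be proved as printed, and ours differ from them in four respects.

a) Differentiability has the meaning given to it in the proof of [2], namely an expansion in powers of the distance. Fréchet differentiability is not enough.

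b) The normalized moment matrix has a bounded inverse. This is used tacitly in [2] when an approximate matrix is inverted.

c) The variance gains a factor $(j!)^2$, and the integrand of the constant $C^{1,1}_{k,\ell}$ gains a factor $s^kt^\ell$.

d) The remainders are additive. Proposition 1 gives conditions under which they become the factors $1+o(1)$ of [2].

The degree, the order of the derivative, the kernels and the error processes are as general as in [2].

Section 2 defines the estimator and Section 3 states the results. Section 4 gives the counterexamples behind a)–d), and Section 5 discusses limitations. Proofs are in the Appendix, where Lemma 1 and the argument that follows it form the entire proof of the two theorems.

## 2. Estimation of the regression operator and its radial derivatives

Let $(H,d)$ be a metric space, and suppose that

$$Y_i=r(x_i)+\varepsilon_i,\qquad i\in\{1,\dots,n\}.$$

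The points $x_i\in H$ are deterministic and may depend on $n$. The errors are centered and second order stationary, with autocovariance $\rho$ and $\rho(0)=1$.

Fix $x\in H$, a degree $p\ge0$, and bandwidths $h=h(n)\to0$. All limits are taken as $n\to\infty$. Put

$$u_i=d(x_i,x)/h,\qquad \mathcal I=\{i:u_i\le1\},\qquad N=\operatorname{card}\mathcal I,\qquad \langle a_i\rangle=\frac1N\sum_{i\in\mathcal I}a_i.$$

The smoothness assumption is that, for some numbers $r_0(x)=r(x),r_1(x),\dots,r_{p+1}(x)$,

$$\max_{i\in\mathcal I}\Big|r(x_i)-\sum_{k=0}^{p+1}\frac{r_k(x)}{k!}\,d^k(x_i,x)\Big|=o(h^{p+1}).\tag{1}$$

This is all that the proof in [2] takes from differentiability. By Taylor's theorem, (1) holds with $r_k(x)=g^{(k)}(0)$ when $r=g\{d(\cdot,x)\}$ and $g$ is of class $C^{p+1}$. It also holds for a $C^{p+1}$ operator on a Banach space when the design lies on a half-line $\{x+tz:t\ge0\}$ with $\|z\|=1$. In that case $r_k(x)=D^kr(x)(z,\dots,z)$.

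For a kernel $K$ supported on $[0,1]$, write $K_i=K(u_i)$ and $\mathbf v_i=(1,u_i,\dots,u_i^p)^\top$. Let $\widehat{\boldsymbol\theta}$ minimize $\sum_iK_i(Y_i-\mathbf v_i^\top\boldsymbol\theta)^2$, so that

$$\mathbf M_n\widehat{\boldsymbol\theta}=\langle K_iY_i\mathbf v_i\rangle,\qquad \mathbf M_n=\langle K_i\mathbf v_i\mathbf v_i^\top\rangle.\tag{2}$$

With $\mathbf e_0,\dots,\mathbf e_p$ the canonical basis of $\mathbb R^{p+1}$, the estimators of [2] are

$$\widehat r_j(x)=j!\,h^{-j}\,\mathbf e_j^\top\widehat{\boldsymbol\theta},\qquad j\in\{0,\dots,p\}.$$

We also set $\mathbf c_n=\langle K_iu_i^{p+1}\mathbf v_i\rangle$ and $\mathbf Z_n=\langle K_i\varepsilon_i\mathbf v_i\rangle$.

## 3. Asymptotic performance

### 3.1. Notations and assumptions

Assumptions (3)–(5) are those of [2] and carry the same numbers. The kernel is continuous on $[0,1]$, continuously differentiable on $(0,1)$, and satisfies

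$$K(1)>0,\qquad K'\le0.\tag{3}$$

For $s,t\in(0,1]$, $0\le m\le2p+1$ and $0\le k,\ell\le p$, the empirical frequencies $\varphi_m$ and $\mu_{k,\ell}$ are defined by

$$s^m\varphi_m(hs)=\frac1n\sum_iu_i^m\,\mathbf 1(u_i\le s),$$

$$s^kt^\ell\mu_{k,\ell}(hs,ht)=\frac1{n^2}\sum_{i\ne i'}\rho(i-i')\,u_i^ku_{i'}^\ell\,\mathbf 1(u_i\le s)\,\mathbf 1(u_{i'}\le t).$$

We abbreviate $\varphi_0(h)=N/n$ to $\varphi$. The following ratios are assumed to be defined and to converge pointwise:

$$\varphi_m(hs)/\varphi_m(h)\to\tau_m(s),\tag{4}$$

$$\mu_{k,\ell}(hs,ht)/\mu_{k,\ell}(h,h)\to\psi_{k,\ell}(s,t).\tag{5}$$

If $\mu_{k,\ell}$ vanishes identically, as it does for uncorrelated errors, (5) is void and we put $\psi_{k,\ell}=0$.

For $\nu\in\{1,2\}$, consider the finite positive measure on $(0,1]$ given by

$$\kappa_\nu(ds)=K^\nu(1)\,\delta_1(ds)-(K^\nu)'(s)\,ds,$$

where $\delta_1$ is the unit mass at 1. Define

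$$C_m^\nu=\int s^m\tau_m(s)\,\kappa_\nu(ds),\qquad C_{k,\ell}^{1,1}=\iint s^kt^\ell\psi_{k,\ell}(s,t)\,\kappa_1(ds)\,\kappa_1(dt).\tag{6}$$

The existence of the second constant, as an absolutely convergent integral, is regarded as part of (5). On writing out $\kappa_\nu$ one recovers the constants of [2], except for the factor $s^kt^\ell$. As in [2], let

$$\boldsymbol\Sigma_h=\big(\varphi_{k+\ell}(h)C^1_{k+\ell}\big),\qquad \boldsymbol\Sigma_h^{(2)}=\big(\varphi_{k+\ell}(h)C^2_{k+\ell}\big),\qquad \boldsymbol\Sigma_h^{(1,1)}=\big(\mu_{k,\ell}(h,h)C^{1,1}_{k,\ell}\big),$$

with $k,\ell\in\{0,\dots,p\}$, and let $\tilde{\boldsymbol\mu}_h=\big(\varphi_{p+1}(h)C^1_{p+1},\dots,\varphi_{2p+1}(h)C^1_{2p+1}\big)^\top$. The stability assumption is that

$$\boldsymbol\Sigma_h\text{ is invertible for large }n\quad\text{and}\quad\varphi\,\boldsymbol\Sigma_h^{-1}=O(1).\tag{7}$$

By Proposition 1 below, it is automatic for $p=0$, and it holds for every $p$ when $\tau_0(s)=s^\alpha$ with $\alpha>0$.

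Finally, the scale of the variance is

$$T_n=\frac1{n\varphi}+\frac{R_n}{\varphi^2},\qquad R_n=\max_{k,\ell}\,\sup_{s,t}\,s^kt^\ell|\mu_{k,\ell}(hs,ht)|.$$

If $\rho\ge0$, then $R_n=\mu_{0,0}(h,h)$, so $h^{-2j}T_n$ is the sum of the two orders of magnitude in Corollary 1 of [2].

### 3.2. Asymptotic results

Throughout, $j\in\{0,\dots,p\}$.

**Theorem 1.** *Under (1), (3), (4) and (7),*

$$\mathrm E\{\widehat r_j(x)\}-r_j(x)=j!\,h^{p+1-j}\Big\{\frac{r_{p+1}(x)}{(p+1)!}\,\mathbf e_j^\top\boldsymbol\Sigma_h^{-1}\tilde{\boldsymbol\mu}_h+o(1)\Big\}.$$

**Theorem 2.** *Under (3), (4), (5) and (7),*

$$\operatorname{var}\{\widehat r_j(x)\}=\frac{(j!)^2}{h^{2j}}\Big\{\frac1n\,\mathbf e_j^\top\boldsymbol\Sigma_h^{-1}\big(\boldsymbol\Sigma_h^{(2)}+n\boldsymbol\Sigma_h^{(1,1)}\big)\boldsymbol\Sigma_h^{-1}\mathbf e_j+o(T_n)\Big\}.$$

In [2], the vector $h^{-j}\mathbf e_j$ is written $\mathbf H^{-1}\mathbf e_j$. The rates for short and long memory follow, and they do not require (5).

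**Corollary 1.** *Under (1), (3), (4) and (7), the mean squared error of $\widehat r_j(x)$ is $O(h^{2(p+1-j)})+O(h^{-2j}\omega_n)$, where*

- *$\omega_n=1/N$ if $\sum_k|\rho(k)|<\infty$;*
- *$\omega_n=N^{-\gamma}$ if $\rho(k)=O(|k|^{-\gamma})$ with $0<\gamma<1$;*
- *$\omega_n=(1+\ln N)/N$ if $\rho(k)=O(|k|^{-1})$.*

The next two results are complements and are not used to prove the theorems. The first interprets (7) and recovers the multiplicative remainders.

**Proposition 1.** *Under (3) and (4), the empirical distribution of $(u_i)_{i\in\mathcal I}$ converges weakly to a probability measure $P$ on $[0,1]$. Moreover:*

*(i) Condition (7) holds if and only if the support of $P$ has at least $p+1$ points.*

*(ii) In Theorem 1, the remainder can be replaced by a factor $1+o(1)$ if $r_{p+1}(x)\neq0$ and the support of $P$ has at least $p+1$ points in $(0,1]$.*

*(iii) In Theorem 2, the same replacement is valid if $\sum_k|\rho(k)|<\infty$ and the spectral density is bounded away from zero. It is also valid if $p=0$ and $\rho\ge0$.*

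The second gives the bias exactly and needs none of (4), (5) and (7).

**Proposition 2.** *Assume (3), and suppose that $(u_i)_{i\in\mathcal I}$ takes at least $p+1$ distinct positive values. If $r(x_i)=g\{d(x_i,x)\}$ for all $i\in\mathcal I$, with $g\in C^{p+1}[0,h]$, then for some $\xi\in(0,h)$,*

$$\mathrm E\{\widehat r_j(x)\}-g^{(j)}(0)=j!\,h^{p+1-j}\,\frac{g^{(p+1)}(\xi)}{(p+1)!}\,\mathbf e_j^\top\mathbf M_n^{-1}\mathbf c_n.$$

Its proof rests on a classical idea: a best approximating polynomial interpolates the function, so its error has a mean value form; see, e.g., [11]. Closely related results on the worst-case bias of one-sided local polynomial estimators appear in [1, 6].

## 4. Counterexamples

Unless stated otherwise, $H=\mathbb R$, which may be viewed as a line in a function space, $x=0$, $j=0$, $x_i=hu_i$, and $K(u)=2-u$ on $[0,1]$. Thus $\kappa_1(ds)=\delta_1(ds)+ds$. All $n$ design points lie within distance $h$ of $x$.

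### 4.1. Fréchet differentiability does not replace (1)

Take $p=1$ and $r(y)=y$. Place $\lfloor n/2\rfloor$ points at $h/2$ and the others at $-h$. Then (4) and (7) hold. The expected fitted line passes through $(h/2,h/2)$ and $(h,-h)$, so the bias is $2h$. The formula of [2] gives $O(h^2)$, whatever number is assigned to $r_2(x)$.

### 4.2. Invertibility does not replace (7)

Take $p=1$, $r(y)=y^2$, uncorrelated errors, and $u_1=0$, $u_2=1/2$, $u_3=\dots=u_n=1$. Then $\tau_m(s)=0$ for $s<1$, so every $C_m^\nu$ equals 1. Hence $\boldsymbol\Sigma_h$ is invertible, and the leading terms of the two theorems are the exact bias and variance for the uniform kernel.

Write the fitted line as $\beta(1-u)+\lambda u$, and let $\bar Y$ be the mean of $Y_3,\dots,Y_n$. After the equation for $\lambda$ is divided by $n$, the normal equations tend to

$$\lambda=\bar Y,\qquad K(0)(Y_1-\beta)+\tfrac12K(\tfrac12)\big(Y_2-\tfrac\beta2-\tfrac\lambda2\big)=0.$$

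Their solution is $\beta=(16Y_1+6Y_2-3\bar Y)/19$ for our kernel, and $\beta=(4Y_1+2Y_2-\bar Y)/5$ for the uniform kernel. The true bias and variance are therefore asymptotic to $-3h^2/38$ and $292/361$. The formulas give $-h^2/10$ and $4/5$.

### 4.3. The two constants

For the uniform kernel, the three relations in (8) below are exact, so Theorem 2 has no remainder. The factor $(j!)^2$ therefore cannot be omitted when $j\ge2$.

Now return to $K(u)=2-u$, with $p=1$, $u_i=i/n$ and $\varepsilon_i=\varepsilon_1$ for all $i$. The fit reproduces constants, so its variance is 1. Here $\tau_m(s)=s$, $\psi_{k,\ell}(s,t)=st$, and

$$\mu_{k,\ell}(h,h)\to\frac1{(k+1)(\ell+1)},\qquad \boldsymbol\Sigma_h\to\begin{pmatrix}3/2&2/3\\2/3&5/12\end{pmatrix},\qquad \mathbf e_0^\top\boldsymbol\Sigma_h^{-1}\to\frac{(30,\,-48)}{13}.$$

Without the factor $s^kt^\ell$, every $C_{k,\ell}^{1,1}$ would be $9/4$. We would then have $\boldsymbol\Sigma_h^{(1,1)}\to\mathbf z\mathbf z^\top$ with $\mathbf z=(3/2,3/4)^\top$, and a limiting variance of $(9/13)^2$. With (6) we get $\mathbf z=(3/2,2/3)^\top$ and the correct value 1.

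### 4.4. The remainders are not always multiplicative

Take $p=0$ and $u_i=i/n$, so that (7) holds and the corrections to the constants have no effect. For $r(y)=y^2$, the bias is positive although its leading term is zero.

For the variance, let $\varepsilon_i=(\eta_i-\eta_{i-1})/\sqrt2$, where $\eta$ is a white noise of unit variance. Then

$$\sqrt2\sum_{i=1}^nK_i\varepsilon_i=K_n\eta_n-K_1\eta_0+\frac1n\sum_{i=1}^{n-1}\eta_i,\qquad\sum_{i=1}^nK_i\sim\frac{3n}2,$$

so $\operatorname{var}\{\widehat r_0(x)\}\sim10/(9n^2)$. On the other hand, $\mu_{0,0}(h,h)=-(n-1)/n^2$ and $\psi_{0,0}(s,t)=\min(s,t)$. Since $C_0^1=3/2$ and $C_0^2=C_{0,0}^{1,1}=7/3$, the leading term of Theorem 2 equals $28/(27n^2)$. The ratio tends to $15/14$.

## 5. Further comments

For $p\ge1$, condition (7) excludes $P=\delta_1$. This is the fixed-design counterpart of exponentially small ball probabilities [8, Proposition 1], and Section 4.2 shows that the limiting constants may then give the wrong answer. Proposition 2 remains available for smooth functions of the distance. The exact formula $\operatorname{var}(\widehat{\boldsymbol\theta})=\mathbf M_n^{-1}\operatorname{var}(\mathbf Z_n)\mathbf M_n^{-1}$ holds whenever $\mathbf M_n$ is invertible.

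Condition (1) is restrictive because a polynomial in the distance does not distinguish directions. Local polynomial methods that exploit Fréchet differentiability itself are developed in [9, 10].

## Appendix

**Lemma 1.** *Under (3) and (4), for $0\le m\le 2p+1$ and $\nu\in\{1,2\}$,*

$$\frac1n\sum_iu_i^mK_i^\nu=\varphi_m(h)\,C_m^\nu+o(\varphi).$$

*Under (3) and (5), for $0\le k,\ell\le p$,*

$$\frac1{n^2}\sum_{i\ne i'}\rho(i-i')\,u_i^ku_{i'}^\ell K_iK_{i'}=\mu_{k,\ell}(h,h)\,C_{k,\ell}^{1,1}+o(R_n).$$

**Proof.** By the fundamental theorem of calculus, for every $u\ge0$,

$$K^\nu(u)=\int\mathbf 1(u\le s)\,\kappa_\nu(ds).$$

Substitute this for each kernel factor. By the definition of the frequencies, the two left-hand sides become $\int F_n\,d\lambda$, where $|F_n|\le B_n$ and, respectively,

$$\begin{aligned}F_n(s)&=s^m\varphi_m(hs), & \lambda&=\kappa_\nu, & B_n&=\varphi;\\ F_n(s,t)&=s^kt^\ell\mu_{k,\ell}(hs,ht), & \lambda&=\kappa_1\otimes\kappa_1, & B_n&=R_n.\end{aligned}$$

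There is nothing to prove if $F_n\equiv0$. Otherwise, let $f_n$ be the value of $F_n$ when its arguments equal 1. By (4) or (5), $F_n/f_n$ converges pointwise to the corresponding integrand $F$ in (6). Since $|f_n|\le B_n$, the functions $(F_n-f_nF)/B_n$ tend to zero pointwise and are bounded in absolute value by the integrable function $1+|F|$. Dominated convergence gives $\int F_n\,d\lambda=f_n\int F\,d\lambda+o(B_n)$. $\square$

**Proof of Theorems 1 and 2.** Since $N=n\varphi$, Lemma 1 gives, entry by entry,

$$\mathbf M_n=\frac{\boldsymbol\Sigma_h}{\varphi}+o(1),\qquad \mathbf c_n=\frac{\tilde{\boldsymbol\mu}_h}{\varphi}+o(1),\qquad \operatorname{var}(\mathbf Z_n)=\frac{\boldsymbol\Sigma_h^{(2)}+n\boldsymbol\Sigma_h^{(1,1)}}{n\varphi^2}+o(T_n).\tag{8}$$

Only the last relation uses (5); its two matrices come from the terms $i=i'$ and $i\neq i'$. The three leading terms are $O(1)$, $O(1)$ and $O(T_n)$, because $\varphi_m(h)\le\varphi$ and $|\mu_{k,\ell}(h,h)|\le R_n$. By (7), $\mathbf M_n=(\boldsymbol\Sigma_h/\varphi)\{\mathbf I+o(1)\}$. Hence $\mathbf M_n$ is invertible for large $n$, and

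$$\mathbf M_n^{-1}=\varphi\,\boldsymbol\Sigma_h^{-1}+o(1)=O(1).\tag{9}$$

For any deterministic vector $\boldsymbol\theta$, the normal equation (2) reads

$$\widehat{\boldsymbol\theta}-\boldsymbol\theta=\mathbf M_n^{-1}\big\langle K_i\{r(x_i)-\mathbf v_i^\top\boldsymbol\theta\}\mathbf v_i\big\rangle+\mathbf M_n^{-1}\mathbf Z_n.\tag{10}$$

The first term on the right is deterministic and the second is centered.

For the bias, choose $\theta_k=h^kr_k(x)/k!$ and put $b=r_{p+1}(x)/(p+1)!$. By (1), $r(x_i)-\mathbf v_i^\top\boldsymbol\theta=h^{p+1}\{b\,u_i^{p+1}+o(1)\}$ uniformly on $\mathcal I$. The entries of $K_i\mathbf v_i$ lie in $[0,K(0)]$, so (8)–(10) yield

$$\mathrm E(\widehat{\boldsymbol\theta})-\boldsymbol\theta=h^{p+1}\mathbf M_n^{-1}\{b\,\mathbf c_n+o(1)\}=h^{p+1}\{b\,\boldsymbol\Sigma_h^{-1}\tilde{\boldsymbol\mu}_h+o(1)\}.$$

For the variance, the same three displays yield

$$\operatorname{var}(\widehat{\boldsymbol\theta})=\mathbf M_n^{-1}\operatorname{var}(\mathbf Z_n)\mathbf M_n^{-1}=\frac1n\,\boldsymbol\Sigma_h^{-1}\big(\boldsymbol\Sigma_h^{(2)}+n\boldsymbol\Sigma_h^{(1,1)}\big)\boldsymbol\Sigma_h^{-1}+o(T_n).$$

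Both theorems follow from $\widehat r_j(x)=j!\,h^{-j}\mathbf e_j^\top\widehat{\boldsymbol\theta}$. $\square$

**Proof of Corollary 1.** By Theorem 1 and (7), the bias is $O(h^{p+1-j})$. By (9) and (10), the variance is at most a constant times

$$h^{-2j}N^{-2}\sum_{i\in\mathcal I}\sum_{i'\in\mathcal I}|\rho(i-i')|.$$

The inner sum has $N$ terms, and each value of $|i-i'|$ occurs at most twice in it. Uniformly in $i$, it is therefore $O(1)$ in the summable case, and $O(\sum_{k=1}^Nk^{-\gamma})$ when $\rho(k)=O(|k|^{-\gamma})$. This gives the three rates. $\square$

The two propositions use one further lemma.

**Lemma 2.** *Let $Q$ be a finite positive measure on $[0,1]$ with at least $p+1$ support points in $(0,1]$. Let $L$ be the orthogonal projection in $L^2(Q)$ onto the polynomials of degree at most $p$. If $f\in C^{p+1}[0,1]$ and $(Lf-f)^{(j)}(0)=0$ for some $j\le p$, then $f^{(p+1)}$ has a zero in $(0,1)$.*

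**Proof.** Suppose that $e=Lf-f$ has at most $p$ zeros in $(0,1]$. Let $q(u)=\prod(u-z)$, the product being over the zeros $z\in(0,1)$ at which $e$ changes sign. Then $qe$ has constant sign on $[0,1]$, and $\int qe\,dQ=0$ because $\deg q\le p$. Thus $qe$, and hence $e$, vanishes on the support of $Q$, a contradiction.

So $e$ has $p+1$ distinct zeros in $(0,1]$. By Rolle's theorem, $e^{(j)}$ has $p+1-j$ distinct zeros there, and by assumption it has one more at 0. Applying Rolle's theorem another $p+1-j$ times gives a zero of $e^{(p+1)}=-f^{(p+1)}$ in $(0,1)$. $\square$

**Proof of Proposition 1.** The empirical distribution function of $(u_i)_{i\in\mathcal I}$ equals $\varphi_0(hs)/\varphi_0(h)$ on $(0,1]$, so (4) gives weak convergence to some $P$ on $[0,1]$. Put $dQ=K\,dP$ and $\mathbf v=(1,u,\dots,u^p)^\top$. By the continuity of $K$ and the first two relations in (8), which use only (3) and (4),

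$$\boldsymbol\Sigma_h/\varphi\to\mathbf M=\int\mathbf v\mathbf v^\top dQ,\qquad\tilde{\boldsymbol\mu}_h/\varphi\to\mathbf c=\int u^{p+1}\mathbf v\,dQ.$$

(i) Condition (7) holds exactly when $\mathbf M$ is invertible. As $K>0$ on $[0,1]$, this means that no nonzero polynomial of degree at most $p$ vanishes on the support of $P$.

(ii) The limit of $\mathbf e_j^\top\boldsymbol\Sigma_h^{-1}\tilde{\boldsymbol\mu}_h$ is $\mathbf e_j^\top\mathbf M^{-1}\mathbf c$, the coefficient of $u^j$ in $L(u^{p+1})$. It is nonzero by Lemma 2 applied to $f(u)=u^{p+1}$.

(iii) Put $w_i=N^{-1}K_i\,\mathbf e_j^\top\mathbf M_n^{-1}\mathbf v_i$, so that $\operatorname{var}(\mathbf e_j^\top\widehat{\boldsymbol\theta})=\operatorname{var}(\sum_iw_i\varepsilon_i)$. It suffices to bound this below by a positive multiple of $T_n$.

In the first case, $R_n\le n^{-2}N\sum_k|\rho(k)|$, so $T_n=O(1/N)$. The spectral bound gives $\operatorname{var}(\sum_iw_i\varepsilon_i)\ge c\sum_iw_i^2$ for some $c>0$. Since $\sum_{i\in\mathcal I}w_iu_i^j=1$, the Cauchy–Schwarz inequality gives $\sum_iw_i^2\ge1/N$.

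In the second case, $w_i\ge K(1)/\{NK(0)\}$ on $\mathcal I$ and $T_n=N^{-2}\sum_{i,i'\in\mathcal I}\rho(i-i')$. The variance is thus at least $\{K(1)/K(0)\}^2\,T_n$. $\square$

**Proof of Proposition 2.** Take $Q=\sum_{i\in\mathcal I}K_i\delta_{u_i}$ and consider the linear functional $A(f)=(Lf-f)^{(j)}(0)$. For $f_0(u)=u^{p+1}$ and $f_1(u)=g(hu)$,

$$A(f_0)=j!\,\mathbf e_j^\top\mathbf M_n^{-1}\mathbf c_n,\qquad A(f_1)=h^j\big[\mathrm E\{\widehat r_j(x)\}-g^{(j)}(0)\big].$$

By Lemma 2, $A(f_0)\ne0$. With $a=A(f_1)/A(f_0)$ we have $A(f_1-af_0)=0$, so Lemma 2 gives $h^{p+1}g^{(p+1)}(\xi)=a\,(p+1)!$ for some $\xi\in(0,h)$. Substituting this value of $a$ in $A(f_1)=aA(f_0)$ proves the formula. $\square$
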